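\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf A Few Long Records Make Fully Permuted Labels Recoverable in Polynomial Time: Generalized Linear Models with Gaussian Design and Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study label permutation in the multivariate generalized linear model when the coefficients are unknown, every label may be wrong, and responses are missing. The design and the coefficients are Gaussian, and the dimension $p$ is a power of the number $n$ of individuals. No efficient algorithm was known here with $O(\log n)$ noisy responses per individual. For missing patterns that satisfy an explicit percolation condition, we recover every label in polynomial time, at the sharp threshold of an oracle who knows the coefficients. No verified label is used. Linear, logistic and Poisson responses are covered.

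For instance, let the records be nested, let their lengths follow a power law of index $\alpha>1$ with mean $O(\log n)$, and let $p=n^a$ with $0<a<1$. Above the oracle threshold, the running time is polynomial if $a<1/\alpha$. It is $\exp(n^{\zeta+o(1)})$ with $\zeta=(\alpha a-1)/(\alpha-1)$ if $a>1/\alpha$. In the second case, statistics of degree $n^{\zeta-o(1)}$ fail at an associated testing problem, which is evidence that the exponent is optimal. We also show that, for $n^\epsilon\le p\le n^{1-2\epsilon}$, a complete table with $O(\log n)$ columns above the oracle threshold becomes solvable in polynomial time once $O(pn^\epsilon\log^2n)=o(n)$ suitably placed unlabeled entries are added.
\end{abstract}

\section{Introduction}

In record linkage and de-anonymization, one file holds the covariates of $n$ named individuals and another holds their responses in an unknown order. The regression that connects the two files is unknown as well. Each unknown is easy to find from the other: the labels give the coefficients by an ordinary fit, and the coefficients give the labels by linear assignment. The difficulty is to start with neither.

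\citet{FL} formulate this problem for the generalized linear model (GLM) with $p$ covariates and $m$ responses. They identify $\log n$ as the order of the number of responses that an individual needs, and they allow each response to be observed only with probability $q$. Their efficient estimator is guaranteed to work when at most about $nq/(p\log n)$ labels are wrong. They close by asking for methods that handle a large proportion of wrong labels.

We give such a method for an arbitrary permutation, by using a feature that their missing data model brings into view. In ratings, tests and longitudinal studies, records have unequal lengths: most people answer a few items and a few answer very many. The short records determine whether the labels can be recovered. We show that the long records determine how quickly our algorithm recovers them, and we give evidence that this dependence is necessary.

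\medskip\noindent\textbf{Related work.}
Statistical limits for linear models are studied by \citet{PWC}, \citet{ZSL}, \citet{LWX} and \citet{WH}. Efficient methods for many responses usually need many labels to be correct already \citep{SBL,ZL,FL}. For an arbitrary permutation, lattice reduction solves the noiseless linear model \citep{HSS}. With noise, the strongest high-dimensional result we know is that of \citet{NSX}. It gives polynomial-time recovery for a linear model with an orthogonal coefficient matrix, above a constant correlation, and uses $p$ responses from every individual. When $m\ll p$, \citet{Li} shows that polynomials of degree $D$ with $D^4=o(p/m)$ cannot even detect the linear relation. Table~\ref{tab:review} compares these algorithms with ours.

Several of our ideas have earlier sources. Finding a small set by search and propagating labels from it is the strategy of \citet{NS} for social networks. Propagation from given seeds is analyzed by \citet{YG}, and for scale-free graphs by \citet{CGL}. Uneven degrees play a similar role for peeling decoders \citep{Luby}. Our oracle threshold adapts the cycle expansion and second moment argument of \citet{CMK} to missing entries. Our lower bound uses the orthogonal expansion of a broken sample \citep{BH}, with a notion of degree related to those of \citet{BBHLS} and \citet{Kun}.

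\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline\hline
 & Model & Wrong labels & Responses per individual\\
\hline
\citet{FL}, two-step & GLM & $O(nq/(p\log n))$ & $O(\log n)$\\
\citet{ZL} & linear & at most $cn$ & $\mathrm{polylog}\,n$\\
\citet{NSX} & linear, orthogonal & all & $p$\\
This paper & GLM & all & $O(\log n)$ on average, uneven\\
\hline\hline
\end{tabular}
\caption{Polynomial-time exact recovery with unknown coefficients and constant noise.}\label{tab:review}
\end{table}

\noindent\textbf{Contributions.}
All results assume a Gaussian design, Gaussian coefficients, $n^\epsilon\le p\le n$, and a missing pattern independent of the data. The main result, Theorem~\ref{thm:main}, gives a checkable condition on the pattern under which every permutation is recovered at the oracle threshold in time $n^{s+O(1)}$. Here $s$ is the size of the groups of records from which the algorithm starts. It can be a constant even though the average record has only $O(\log n)$ entries. Theorem~\ref{thm:low} is a lower bound for low-degree tests when long records are lacking. For nested patterns, both results are expressed through the last rank at which rank times record length is below $p$, up to logarithmic factors in this cutoff. For nested power laws their exponents agree.

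\medskip\noindent\textbf{Outline.}
Section~\ref{sec:model} sets up the model. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown coefficients. Section~\ref{sec:low} gives the lower bound, Section~\ref{sec:ex} works out specific patterns, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Permutation Problem with Uneven Records}\label{sec:model}

\subsection{Toy example}

Suppose that anonymous students answer a list of questions until they quit, and that a separate roster lists their skills. Two students who both answered many questions reveal how similar their skills are, although nothing is known about the questions. A handful of such students reveal a table of pairwise similarities, which can be looked up in the roster. Once named, they serve as references for students who answered somewhat fewer questions. As the references multiply, shorter and shorter records can be named.

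\subsection{Model}

The rows $x_i$ of $X\in\mathbb R^{n\times p}$ are $N(0,I_p/p)$, the columns $b_l^\sharp$ of $B^\sharp\in\mathbb R^{p\times m}$ are $N(0,I_p)$, and all are independent. This is the fourth example and the main simulation setting of \citet{FL}. Given $X$ and $B^\sharp$, the entries $Y^\sharp[i,l]$ are independent with density
\[
f(y\mid\lambda_{il})=\exp\{y\lambda_{il}-\psi(\lambda_{il})+c(y)\},\qquad \lambda_{il}=x_i^Tb_l^\sharp .
\]
Row $i$ of $Y=\Pi^\sharp Y^\sharp$ is row $\Pi^\sharp(i)$ of $Y^\sharp$, where $\Pi^\sharp$ is an arbitrary permutation. We observe $X$, a binary pattern $E$, and the entries of $Y$ at which $E[i,l]=1$. The pattern is deterministic, or independent of everything else and conditioned on. Write $O_i=\{l:E[i,l]=1\}$, and call $k_i=|O_i|$ the length of record $i$.

Let $Z,Z'$ be independent standard normal variables. We assume the following throughout.
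\begin{itemize}
\item[\textit{A0}] The known function $\psi$ is finite on $\mathbb R$, and $0<\psi''(\lambda)\le C_0e^{C_0|\lambda|}$.
\item[\textit{A1}] There is $u:\mathbb R\to[-1,1]$ such that $g(\lambda)=\E[u(y)\mid\lambda]$ is Lipschitz, $\E g(Z)=0$ and $\gamma:=\E[Zg(Z)]>0$.
\item[\textit{A2}] For a fixed $\epsilon\in(0,1)$, we have $n^\epsilon\le p\le n$ and $m\le n^{1/\epsilon}$.
\end{itemize}

\begin{remark}
Gaussian, Bernoulli and Poisson responses satisfy A0 and A1, with $u(y)$ equal to $\mathbf 1\{y>0\}$ minus a constant. Any other known constant scale $\tau$ of the coefficients is handled by replacing $y$ with $\tau y$ and $\psi(\lambda)$ with $\psi(\tau\lambda)$.
\end{remark}

\noindent\textbf{Notation.}
Put $G=XX^T$, $U_{il}=u(Y[i,l])$ and $\lambda_i=(\lambda_{il})_{l\le m}$. The Hamming distance is $d(\cdot,\cdot)$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Positive constants $c,C$ depend only on $\psi,u,\epsilon$ and the fixed parameters of an example. ``With high probability'' means with probability tending to one. Running time counts arithmetic operations and evaluations of $u$ and $\psi$.

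\section{The Threshold when $B^\sharp$ is known}\label{sec:known}

We first determine the benchmark. The Hellinger affinity of $f(\cdot\mid z)$ and $f(\cdot\mid z')$ is
\[
\varrho(z,z')=\exp\Big\{\psi\Big(\frac{z+z'}2\Big)-\frac{\psi(z)+\psi(z')}2\Big\}.
\]
Let $\beta_1=\E\varrho(Z,Z')$ and $\beta_2=\E[\varrho(Z,Z')^2]$, so that $0<\beta_1^2\le\beta_2\le\beta_1<1$. Define
\[
S(E)=\sum_{i,j=1}^n\beta_2^{|O_i\cap O_j|}\,\beta_1^{|O_i\triangle O_j|}.
\]
Put $k_*=\lceil3\log n/\log(1/\beta_1)\rceil$, and let $O_i'$ consist of the first $\min(k_i,k_*)$ elements of $O_i$. The log-likelihood of these entries is, up to a constant,
\[
L(\Pi,B)=\sum_i\sum_{l\in O_i'}\big\{Y[i,l]\,x_{\Pi(i)}^Tb_l-\psi(x_{\Pi(i)}^Tb_l)\big\}.
\]

\begin{theorem}\label{thm:oracle}
Assume A0 and A2.
\begin{itemize}
\item[(i)] If $S(E)\to0$, then with high probability $L(\Pi^\sharp,B^\sharp)-L(\Pi,B^\sharp)>d(\Pi,\Pi^\sharp)$ for all $\Pi\ne\Pi^\sharp$.
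\item[(ii)] If $S(E)\ge n^\delta$ for a fixed $\delta>0$ and $\Pi^\sharp$ is uniform, then every estimator, even one that knows $B^\sharp$, has $P(\hat\Pi=\Pi^\sharp)\to0$.
\end{itemize}
\end{theorem}

For a complete table the threshold is $m=2\log n/\log(1/\beta_2)$. Records longer than $k_*$ contribute at most $1/n$ to $S(E)$, so their lengths do not affect the threshold.

\section{Efficient Recovery when $B^\sharp$ is unknown}\label{sec:unknown}

\subsection{A condition on the missing pattern}

The product $U_{il}U_{al}$ has variance at most one and conditional mean close to $\gamma^2G_{\Pi^\sharp(i)\Pi^\sharp(a)}$, which is of order $p^{-1/2}$. So a shared column carries information of order $1/p$ about two labels, while one label costs $\log n$. The following definitions turn this count into a sufficient condition. They involve a large constant $K$ and depend on the data only through $E$.

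\medskip\noindent\textbf{Core.} A set $A$ of rows, with common columns $O_A=\bigcap_{a\in A}O_a$, is a \emph{core} if
\begin{equation}\label{eq:core}
K\le|A|\le p/16\qquad\text{and}\qquad|A|\,|O_A|\,n^{-K/|A|}\ge Kp\log n .
\end{equation}
For large $n$, any $\lceil4K/\epsilon\rceil$ rows that share $pn^{\epsilon/2}$ columns form a core.

\medskip\noindent\textbf{Anchoring.} A row $i\notin A$ is \emph{anchored} in a set $A$ of rows if there is a set
\[
\mathcal C_i\subset\{(a,l):a\in A,\ l\in O_a\cap O_i\}
\]
of at least $Kp\log n$ cells, with at most $p$ cells in any row and at most $p$ in any column. This is decided by a maximum flow computation.

\medskip\noindent\textbf{Spreading.} Start from the union of all cores with at most $s$ rows, and keep adding rows that are anchored in the current set. The final set $\mathcal R_s$ does not depend on the order. We say that $E$ \emph{spreads at level $s$} if every column observed in some row outside $\mathcal R_s$ is observed in at least $pn^\epsilon$ rows of $\mathcal R_s$.

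\subsection{Three-step estimation}

\begin{algorithm}[h]
\caption{Three-step estimation.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $X$, $E$, the observed entries of $Y$, and an integer $s$.
\STATE \textbf{Output:} An estimate $\hat\Pi$.
\STATE 1. List the cores with at most $s$ rows, and keep at most $n$ of them with the same union. For each kept core $A$, put $M_{ab}=|O_A|^{-1}\sum_{l\in O_A}U_{al}U_{bl}$. Label $A$ by the injection $\sigma:A\to[n]$ that minimizes
\[
\sum_{a\ne b\in A}\big(M_{ab}-\gamma^2G_{\sigma(a)\sigma(b)}\big)^2\quad\text{subject to}\quad\|G[\sigma(A),\sigma(A)]\|\le4 .
\]
\STATE 2. While some unlabeled row is anchored in the labeled rows, take the first such row $i$. Give it the unused label $j$ that maximizes
\[
T(i,j)=\sum_{(a,l)\in\mathcal C_i}U_{il}U_{al}\,G_{\hat\Pi(a)j}.
\]
\STATE 3. For each column $l$ observed in a remaining row, let $n_l$ be the number of labeled rows in which it is observed, and put
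\[
\hat b_l=\frac{p}{\gamma n_l}\sum_{a\in\mathcal R_s:\,l\in O_a}U_{al}\,x_{\hat\Pi(a)}.
\]
Match the remaining rows to the unused labels by maximizing their contribution to $L(\Pi,\hat B)$. This is a linear assignment problem.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume A0--A2, and let $K$ be a sufficiently large constant depending only on $\psi,u,\epsilon$. For any $s=s_n$, Algorithm~\ref{alg} runs in time $n^{s+O(1)}$. For every $\Pi^\sharp$, it labels all rows of $\mathcal R_s$ correctly with high probability. If moreover $E$ spreads at level $s$ and $S(E)\to0$, then
\[
\max_{\Pi^\sharp}P(\hat\Pi\ne\Pi^\sharp)\to0 .
\]
\end{theorem}

Thus a pattern that spreads at a constant level is solved in polynomial time when $S(E)\to0$, while even the oracle fails when $S(E)\ge n^\delta$. The constant $K$ constrains only the rows labeled in Steps 1 and 2, which may be a vanishing fraction of all rows.

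\section{On the Necessity of Long Records}\label{sec:low}

Suppose the labels of a set $H$ of rows are given, where $H$ may be empty. We ask whether the other records can be related to $X$ at all. Let $\mathbb P_1$ be our model with $\Pi^\sharp$ fixing each element of $H$ and uniform on the rest. Let $\mathbb P_0$ be obtained from $\mathbb P_1$ by replacing the rows of $X$ outside $H$ with independent copies, after $Y$ has been generated.

A statistic has \emph{record degree} at most $D$ if it is a sum of terms $F_T$ over sets $T\subset[n]\setminus H$ with $|T|\le D$. Each $F_T$ may be any function, square integrable under $\mathbb P_0$, of the whole matrix $X$ and the observed entries in the rows $H\cup T$. This class includes sums of square integrable monomials of degree at most $D$. It also includes bounded functions of the result of Step 1 on a core of $D$ rows.

\begin{theorem}\label{thm:low}
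Assume A0 and A2. Let $D\ge1$, and let $w\ge\log n$ be such that any $D$ or fewer rows outside $H$ together observe at most $w$ columns. Suppose that
\[
\theta:=(|H|+D)\,w/p\to0 .
\]
Then there is an event $\Omega$ with $\mathbb P_0(\Omega)=\mathbb P_1(\Omega)\to1$ such that, for large $n$, every $F$ of record degree at most $D$ satisfies
\[
\big|\E_1[F\mid\Omega]-\E_0[F\mid\Omega]\big|\le C\theta^{1/4}\Var_0(F\mid\Omega)^{1/2}.
\]
\end{theorem}

When this conclusion holds, we say that \emph{degree $D$ fails given $H$}. For a complete table with $m\ge\log n$ and empty $H$, it holds for $D=o(p/m)$. As with other low-degree bounds, the theorem concerns a testing problem and a restricted class of statistics. It is evidence that recovery is hard, not a lower bound for all algorithms.

\section{Specific Missing Patterns}\label{sec:ex}

\subsection{Nested records}

The pattern is \emph{nested} if $O_i=[k_i]$ with $k_1\ge\dots\ge k_n$, as happens under dropout. Define
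\[
h(t)=\max\{i\le p:\ i\,k_i\le tp\},
\]
with $h(t)=0$ if there is no such $i$.

\begin{corollary}\label{cor}
Assume A0--A2. Let $E$ be nested with $S(E)\to0$, and suppose that $i_0:=\lceil pn^\epsilon\rceil\le n$ and $k_{i_0}\ge100K\log n$.
\begin{itemize}
\item[(a)] If $h(n^\epsilon)=0$, then $\Pi^\sharp$ is recovered with high probability in polynomial time.
\item[(b)] In all cases, $\Pi^\sharp$ is recovered with high probability in time $n^{O(h(3K\log n)+\log n)}$.
\item[(c)] If $D=h(1/\log n)\ge1$, then degree $D$ fails given the $D$ longest records.
\end{itemize}
\end{corollary}

\subsection{Examples}

Assume A0 and A1, and let $\kappa>0$ be fixed. ``Impossible'' refers to the conclusion of Theorem~\ref{thm:oracle}(ii).

\begin{example}[Power-law dropout]\label{ex1}
Let $E$ be nested with $k_i=\lceil\kappa(n/i)^{1/\alpha}\log n\rceil$, where $\alpha>1$, and let $p=\lceil n^a\rceil$ with $0<a<1$. The mean length is $O(\log n)$. Exact recovery is impossible if $\kappa<2/\log(1/\beta_2)$. Suppose that $\kappa>2/\log(1/\beta_2)$.
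\begin{itemize}
\item If $a<1/\alpha$, exact recovery is achieved in polynomial time.
\item If $a>1/\alpha$, it is achieved in time $\exp(n^{\zeta+o(1)})$, where $\zeta=(\alpha a-1)/(\alpha-1)$. For some $D=n^{\zeta-o(1)}$, degree $D$ fails given the $D$ longest records.
\end{itemize}
\end{example}

The transition at $a=1/\alpha$ occurs where the longest record has about $p$ entries.

\begin{example}[Independent missing entries]\label{ex2}
Let $\alpha\ge2$, $m=\lceil\kappa n^{1/\alpha}\log n\rceil$, and $p=\lceil n^a\rceil$ with $0<a<1/\alpha$. Let the $E[i,l]$ be independent Bernoulli$(q_i)$ variables with $q_i=i^{-1/\alpha}$. Exact recovery is impossible if $\kappa<1/(1-\beta_1)$, and it is achieved in polynomial time if $\kappa>1/(1-\beta_1)$. If every $q_i$ is replaced by the average rate, then every degree $D=o(\sqrt{p/\log n})$ fails given the empty set.
\end{example}

The last case is the uniform missingness of \citet{FL}. It has the same expected number of observations as the uneven case.

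\begin{example}[A few additional entries]\label{ex3}
Take a complete table with $\lceil\kappa\log n\rceil$ columns, where $\kappa>2/\log(1/\beta_2)$ and $n^\epsilon\le p\le n^{1-2\epsilon}$. There is a fixed set of $O(pn^\epsilon\log^2n)=o(n)$ cells in new columns whose observation allows exact recovery in polynomial time. For any fixed set of at most $pn^{-\epsilon}$ additional cells, degree $\lfloor n^{\epsilon/2}\rfloor$ fails given the empty set.
\end{example}

\section{Conclusion}\label{sec:end}

Under a Gaussian design and Gaussian coefficients, a vanishing fraction of long records can make a fully permuted GLM solvable in polynomial time at the oracle threshold. The average record length is therefore a poor guide to how hard an anonymized file is to link. Three questions remain. The exponent of our polynomial is a large constant, because Step 1 is an exhaustive search. The upper and lower bounds need not match for patterns that are not nested. Finally, Step 1 relies on isotropic coefficients, and we do not treat a general fixed $B^\sharp$.

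\begin{thebibliography}{99}\small
\bibitem[Bai and Hsing(2005)]{BH} Z. Bai and T. Hsing. The broken sample problem. \emph{Probab. Theory Related Fields}, 2005.
\bibitem[Brennan et~al.(2021)]{BBHLS} M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}, 2021.
\bibitem[Chiasserini et~al.(2014)]{CGL} C. Chiasserini, M. Garetto and E. Leonardi. De-anonymizing scale-free social networks by percolation graph matching. arXiv:1411.7296.
\bibitem[Cullina et~al.(2018)]{CMK} D. Cullina, P. Mittal and N. Kiyavash. Fundamental limits of database alignment. \emph{ISIT}, 2018.
\bibitem[Davidson and Szarek(2001)]{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 2001.
\bibitem[Fang and Li(2022)]{FL} G. Fang and P. Li. Regression with label permutation in generalized linear model. arXiv:2206.11775.
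\bibitem[Gupta and Nagar(2000)]{GN} A. Gupta and D. Nagar. \emph{Matrix Variate Distributions}. Chapman \& Hall, 2000.
\bibitem[Hsu et~al.(2017)]{HSS} D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. \emph{NeurIPS}, 2017.
\bibitem[Kunisky(2024)]{Kun} D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\bibitem[Li(2025)]{Li} Z. Li. A computational transition for detecting multivariate shuffled linear regression by low-degree polynomials. arXiv:2504.03097.
\bibitem[Luby(2002)]{Luby} M. Luby. LT codes. \emph{FOCS}, 2002.
\bibitem[Lufkin et~al.(2024)]{LWX} L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693.
\bibitem[Narayanan and Shmatikov(2009)]{NS} A. Narayanan and V. Shmatikov. De-anonymizing social networks. arXiv:0903.3276.
\bibitem[Niu et~al.(2026)]{NSX} X. Niu, T. Schramm and J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.
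\bibitem[Pananjady et~al.(2016)]{PWC} A. Pananjady, M. Wainwright and T. Courtade. Linear regression with an unknown permutation: Statistical and computational limits. arXiv:1608.02902.
\bibitem[Pisier(1986)]{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[Slawski et~al.(2020)]{SBL} M. Slawski, E. Ben-David and P. Li. A two-stage approach to multivariate linear regression with sparsely mismatched data. \emph{JMLR}, 2020.
\bibitem[Vershynin(2018)]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang and Hu(2026)]{WH} R. Wang and J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029.
\bibitem[Zhang and Li(2023)]{ZL} H. Zhang and P. Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326.
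\bibitem[Zhang et~al.(2022)]{ZSL} H. Zhang, M. Slawski and P. Li. The benefits of diversity: Permutation recovery in unlabeled sensing from multiple measurement vectors. \emph{IEEE Trans. Inform. Theory}, 2022.
\end{thebibliography}

\appendix

\section{Proof of Results when $B^\sharp$ is Known: Theorem~\ref{thm:oracle}}\label{app:oracle}

The rows of $X$ are i.i.d., so we may take $\Pi^\sharp$ to be the identity, here and in Appendix~\ref{app:main}.

A term of $S(E)$ is at most $\beta_1^{|O_i\cup O_j|}$. This is at most $n^{-3}$ if one of the two sets has $k_*$ or more elements. For part (i), replace each $O_i$ by $O_i'$. For part (ii), let all indices range only over rows with $k_i<k_*$. In both cases the resulting sum $S$ is within $1/n$ of $S(E)$, and $|O_i|\le k_*$.

\subsection{A trace bound}

With high probability, every entry of $B^{\sharp T}B^\sharp/p-I_m$ is at most $C\sqrt{\log n/p}$ in absolute value. Condition on such a $B^\sharp$. The vectors $\lambda_i$ are then i.i.d.\ centered Gaussian. On any set of at most $2k_*$ coordinates, their covariance lies between $(1-\eta)I$ and $(1+\eta)I$, where $\eta=C(\log n)^{3/2}/\sqrt p$. Since $\eta k_*\to0$, the density of these coordinates is at most $1+o(1)$ times that of $N(0,(1+\eta)I)$. It is also at least $1-o(1)$ times that of $N(0,(1-\eta)I)$.

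For $v=1\pm\eta$, let $\mathcal K_i^v$ be the self-adjoint operator on $L^2(N(0,vI_m))$ with kernel $\varrho_i(z,z')=\prod_{l\in O_i}\varrho(z_l,z_l')$. Changing the variance of $Z,Z'$ to $v$ changes $\beta_1,\beta_2$ by $O(\eta)$, because $0\le\varrho\le1$. Hence, uniformly in $i,j$,
\begin{equation}\label{eq:tr2}
\tr(\mathcal K_i^v\mathcal K_j^v)=(1+o(1))\,\beta_2^{|O_i\cap O_j|}\beta_1^{|O_i\triangle O_j|}.
\end{equation}
Write $\mathcal K_i=\mathcal K_i^{1+\eta}$. For $t\ge2$ and distinct $j_1,\dots,j_t$, with $j_{t+1}=j_1$, the density comparison gives
\begin{equation}\label{eq:cyc}
\E\prod_{r=1}^t\varrho_{i_r}(\lambda_{j_r},\lambda_{j_{r+1}})\le(1+o(1))^t\tr(\mathcal K_{i_1}\cdots\mathcal K_{i_t}),
\end{equation}
since each $\lambda_{j_r}$ enters through at most $2k_*$ coordinates. These traces are nonnegative, and
\begin{equation}\label{eq:sum}
\sum_{i_1,\dots,i_t}\tr(\mathcal K_{i_1}\cdots\mathcal K_{i_t})=\tr\Big(\sum_i\mathcal K_i\Big)^t\le\Big\{\tr\Big(\sum_i\mathcal K_i\Big)^2\Big\}^{t/2}=\{(1+o(1))S\}^{t/2}.
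\end{equation}

\subsection{Part (i)}

Let $R$ be the likelihood ratio of the cycle $(i_1,\dots,i_t)$ against the identity. Then $\E[\sqrt R\mid X]=\prod_r\varrho_{i_r}(\lambda_{i_r},\lambda_{i_{r+1}})$. By Markov's inequality, \eqref{eq:cyc} and \eqref{eq:sum}, the probability that some cycle of some length $t$ has $R\ge e^{-t}$ is at most $\sum_{t\ge2}(3S)^{t/2}\to0$. The claim follows by summing $\log R$ over the cycles of $\Pi$.

\subsection{Part (ii)}

Let $R_{ij}$ be the likelihood ratio of the transposition $(i\,j)$. Put $\omega=(\log n)^{2/3}$ and
\[
W=\sum_{i<j}\sqrt{R_{ij}}\,\mathbf 1\{|\log R_{ij}|\le\omega\}.
\]

\emph{First moment.} At the cost of a factor $1-o(1)$, we may take the coordinates of $\lambda_i,\lambda_j$ to be i.i.d.\ $N(0,1-\eta)$. Tilt the joint law by $\sqrt{R_{ij}}$ and normalize. The columns remain independent. The contribution of a column $l$ to $\log R_{ij}$ has a symmetric law, because exchanging $\lambda_{il}$ and $\lambda_{jl}$ preserves the tilted law and changes its sign. Its second moment is bounded, because $\sqrt r\log^2r\le C(1+r)$ and a likelihood ratio has mean one.

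By Chebyshev's inequality, $|\log R_{ij}|>\omega$ has tilted probability $O(k_*/\omega^2)=o(1)$. So \eqref{eq:tr2} gives $\E W\ge(\frac12-o(1))(S-\sum_i\beta_2^{k_i})$. From $\beta_1^2\le\beta_2\le\beta_1$ we get
\begin{equation}\label{eq:diag}
S\ge\Big(\sum_i\beta_1^{k_i}\Big)^2\ge\Big(\sum_i\beta_2^{k_i}\Big)^2 .
\end{equation}
Therefore $\E W\ge(\frac12-o(1))S$.

\emph{Variance.} Terms for disjoint pairs are independent. The squares of the terms contribute at most $Ce^{\omega/2}S$. For distinct $i,j,k$,
\[
\E\big[\sqrt{R_{ij}R_{ik}}\mid X\big]=\varrho_j(\lambda_i,\lambda_j)\,\varrho_i(\lambda_j,\lambda_k)\,\varrho_k(\lambda_k,\lambda_i).
\]
By \eqref{eq:cyc} and \eqref{eq:sum}, overlapping pairs contribute at most $CS^{3/2}$. Hence $\Var W=o(S^2)$.

With high probability, $\sum_{i<j}R_{ij}\ge e^{-\omega/2}S/4\to\infty$. So the posterior mass $\mu(\Pi^\sharp)$ of the truth tends to zero in probability. For any estimator,
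\[
P(\hat\Pi=\Pi^\sharp)=\E\mu(\hat\Pi)\le\Big(\E\sum_\Pi\mu(\Pi)^2\Big)^{1/2}=\big(\E\mu(\Pi^\sharp)\big)^{1/2}\to0 .\qquad\qed
\]

\section{Proof of Results when $B^\sharp$ is Unknown: Theorem~\ref{thm:main}}\label{app:main}

Step 1 enumerates $n^{s+O(1)}$ sets and injections, and the other steps take polynomial time. It remains to prove correctness. The cores, the order of Step 2 and the sets $\mathcal C_i$ are determined by $E$.

We use three standard inequalities.
\begin{itemize}
\item[(T1)] An $r\times p$ matrix with i.i.d.\ $N(0,1/p)$ entries has norm at most $1+\sqrt{r/p}+t$. If $r\le p$, its least singular value is at least $1-\sqrt{r/p}-t$. Each bound fails with probability at most $e^{-pt^2/2}$ \citep{DS}.
\item[(T2)] A Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{F-\E F}\le\E e^{\pi^2\|\nabla F\|^2/8}$ \citep{Pis}.
\item[(T3)] Let $\xi$ have independent centered entries bounded by $2$, and let $\Delta$ have zero diagonal. Then $\E e^{z\xi^T\Delta\xi}\le e^{Cz^2\|\Delta\|_F^2}$ whenever $|z|\|\Delta\|\le c$ \citep[Section 6.2]{Ver}.
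\end{itemize}

\subsection{Products of responses}

Let $\mathcal G$ be the event that every entry of $G-I_n$ is at most $C\sqrt{\log n/p}$ in absolute value. It holds with high probability.

\begin{lemma}\label{lem:mean}
On $\mathcal G$, $\big|\E[U_{al}U_{bl}\mid X]-\gamma^2G_{ab}\big|\le C\log n/p$ for all $a\ne b$.
\end{lemma}

\begin{proof}
Let $c_r(v)$ be the $r$th orthonormal Hermite coefficient of $z\mapsto g(vz)$, and put $\rho=G_{ab}/(\|x_a\|\|x_b\|)$. The conditional mean equals $\sum_r\rho^rc_r(\|x_a\|)c_r(\|x_b\|)$. Since $|g|\le1$, the terms with $r\ge2$ contribute at most $\rho^2$. By A1, $c_0(v)=O(|v-1|)$ and $c_1(v)=\gamma+O(|v-1|)$. The definition of $\mathcal G$ now gives the claim.
\end{proof}

Let $X_A$ be the submatrix of $X$ with rows in $A$. Call $A$ \emph{regular} if $\|X_A\|\le4$ and $\sum_{a\in A}(\|x_a\|-1)^2\le9$. A fixed set with $|A|\le2p$ is regular with probability at least $1-2e^{-p/2}$. The first bound follows from (T1). The second follows from Gaussian concentration, since the square root of the sum is $1$-Lipschitz in $X$ and has mean at most $\sqrt{2|A|/p}\le2$. We use only polynomially many such sets, so all of them are regular with high probability.

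\begin{lemma}\label{lem:quad}
Condition on $X$. For each column $l$ in some set, let $A_l$ be regular, let $\Delta_l$ be a symmetric matrix on $A_l$ with zero diagonal, and put $U_l=(U_{al})_{a\in A_l}$. Then $\Phi=\sum_lU_l^T\Delta_lU_l$ satisfies
\[
P(|\Phi-\E\Phi|\ge t)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\sum_l\|\Delta_l\|_F^2},\frac t{\max_l\|\Delta_l\|}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
The columns are independent given $X$. By the Chernoff bound, it suffices to show for a single column that
\begin{equation}\label{eq:mgf}
\E e^{z(U^T\Delta U-\E U^T\Delta U)}\le e^{Cz^2\|\Delta\|_F^2}\qquad\text{for }|z|\|\Delta\|\le c .
\end{equation}
Write $U=v+\xi$ with $v=g(X_Ab)$, where $b$ is the coefficient vector. By regularity, $v$ is a $C$-Lipschitz function of $b$, and $\|\E v\|^2=\sum_ac_0(\|x_a\|)^2\le C$. Let $\varsigma$ be an independent standard Gaussian vector. Applying (T2) given $\varsigma$,
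\[
\E e^{z^2\|\Delta(v-\E v)\|^2/2}=\E e^{z(\Delta\varsigma)^T(v-\E v)}\le\E e^{Cz^2\|\Delta\varsigma\|^2}\le e^{Cz^2\|\Delta\|_F^2}
\]
for $|z|\|\Delta\|\le c$. Since $\|\Delta\E v\|\le C\|\Delta\|_F$, we obtain, after reducing $c$,
\begin{equation}\label{eq:dv}
\E e^{z^2\|\Delta v\|^2}\le e^{Cz^2\|\Delta\|_F^2}.
\end{equation}
Given $b$, the entries of $\xi$ are independent, centered and bounded by $2$. Hence
\[
U^T\Delta U-\E U^T\Delta U=(v^T\Delta v-\E v^T\Delta v)+2v^T\Delta\xi+\xi^T\Delta\xi .
\]
Each term satisfies a bound of the form \eqref{eq:mgf}. For the first, its gradient in $b$ has norm at most $C\|\Delta v\|$, so (T2) and \eqref{eq:dv} apply. For the second, use Hoeffding's lemma given $b$ and then \eqref{eq:dv}. For the third, use (T3) given $b$. H\"older's inequality combines the three.
\end{proof}

\subsection{Step 1: labeling a core}

Fix a core $A$. In this subsection write $s=|A|$, $k=|O_A|$ and $\eta=n^{-240/s}$. Take $K\ge480/\epsilon$. Then \eqref{eq:core} and A2 give
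\begin{equation}\label{eq:eta}
\eta\ge p^{-1/2},\qquad sk\eta\ge Kp\log n .
\end{equation}
By (T1), the event $\mathcal A=\{I/4\preceq G[A,A]\preceq4I\}$ fails with probability at most $2e^{-p/32}$. On $\mathcal A$, the true labeling is feasible.

Consider an injection $\sigma:A\to[n]$ that moves $r\ge1$ elements. There are at most $n^{2r}$ of these. Let $\Delta$ have zero diagonal and entries $\Delta_{ab}=G_{\sigma(a)\sigma(b)}-G_{ab}$ for $a\ne b$ in $A$.

\emph{A wrong labeling changes the Gram matrix.} On the moved elements, the graph with edges $\{a,\sigma(a)\}$ has maximum degree at most two. So there is a set $V$ of $\lceil r/12\rceil$ moved elements with $\sigma(V)\cap V=\emptyset$. The set $V'=A\setminus(V\cup\sigma^{-1}(V))$ has at least $s/2$ elements. For $a\in V$ and $b\in V'$, none of $b,\sigma(a),\sigma(b)$ lies in $V$.

Condition on $(x_j)_{j\notin V}$. The vectors $(\Delta_{ab})_{b\in V'}$, $a\in V$, are then independent Gaussian vectors with covariance $G[V',V']/p$. Their total dimension is $N=|V||V'|\ge rs/24$. If $G[V',V']\succeq I/4$, as holds on $\mathcal A$, their joint density is at most $(2p/\pi)^{N/2}$. A ball of radius $t$ in $\mathbb R^N$ has volume at most $(2\pi et^2/N)^{N/2}$. Taking $t^2=\eta N/(4ep)$ gives
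\[
P\Big(\mathcal A,\ \|\Delta\|_F^2\le\frac{\eta rs}{96ep}\Big)\le\eta^{N/2}\le n^{-5r}.
\]
So on $\mathcal A$, outside an event of probability $O(n^{-3})$, every $\sigma$ satisfies
\begin{equation}\label{eq:gap}
\|\Delta\|_F^2\ge c\,\eta rs/p .
\end{equation}

\emph{The responses detect the change.} Fix $X$ such that $\mathcal G$, $\mathcal A$ and \eqref{eq:gap} hold and $A$ is regular. A feasible $\sigma$ does at least as well as the truth only if
\begin{equation}\label{eq:beat}
\sum_{a\ne b}(M_{ab}-\gamma^2G_{ab})\Delta_{ab}\ge\frac{\gamma^2}2\|\Delta\|_F^2 .
\end{equation}
The matrix $\Delta$ has at most $2rs$ nonzero entries. By Lemma~\ref{lem:mean}, \eqref{eq:gap} and \eqref{eq:eta}, the conditional mean of the left side is at most
\[
\frac{C\log n}p\sqrt{rs}\,\|\Delta\|_F\le\frac{C\log n}{\sqrt{p\eta}}\|\Delta\|_F^2=o(\|\Delta\|_F^2).
\]
Feasibility gives $\|\Delta\|\le8$. Apply Lemma~\ref{lem:quad} with $\Delta_l=\Delta$ for $l\in O_A$ and $t=k\gamma^2\|\Delta\|_F^2/4$. It shows that \eqref{eq:beat} has probability at most
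\[
2e^{-ck\|\Delta\|_F^2}\le2e^{-cKr\log n}\le2n^{-5r}
\]
for large $K$. A union bound over $\sigma$ and over the at most $n$ cores shows that Step 1 is correct with high probability.

\subsection{Step 2: labeling an anchored row}

Let row $i$ be anchored in the set $A$ of rows that precede it. Define $T(i,j)$ using the true labels of $A$. By induction along the order, it suffices to prove that, with high probability, $T(i,i)>T(i,j)$ for all such $i$ and all $j\notin A\cup\{i\}$.

Let $w_a\le p$ be the number of cells of $\mathcal C_i$ in row $a$, and put $J=\sum_aw_a/p\ge K\log n$. Fix $j\notin A$, allowing $j=i$. Condition on $x_i,x_j$ with squared norms at most $2$. The variables $pG_{ai}G_{aj}$, $a\in A$, are then independent, with mean $G_{ij}$ and bounded sub-exponential norm. The weights $w_a/p$ lie in $[0,1]$ and sum to $J$. The same reasoning applies to $pG_{aj}^2$. By Bernstein's inequality, with probability at least $1-4e^{-cJ}$,
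\begin{equation}\label{eq:bern}
\Big|\sum_aw_aG_{ai}G_{aj}-JG_{ij}\Big|\le\frac J{10},\qquad\sum_aw_aG_{aj}^2\le3J .
\end{equation}
On $\mathcal G$, Lemma~\ref{lem:mean} gives
\[
\E[T(i,j)\mid X]=\gamma^2\sum_aw_aG_{ai}G_{aj}+O\big(J(\log n)^{3/2}/\sqrt p\big).
\]
This is within $(\frac1{10}+o(1))\gamma^2J$ of $\gamma^2J\,\mathbf 1\{i=j\}$.

Apply Lemma~\ref{lem:quad} with $A_l=\{i\}\cup\{a:(a,l)\in\mathcal C_i\}$, which has at most $p+1$ elements. The nonzero entries of $\Delta_l$ are $\Delta_l[i,a]=\Delta_l[a,i]=G_{aj}/2$ for $a\in A_l\setminus\{i\}$. By \eqref{eq:bern}, $\sum_l\|\Delta_l\|_F^2\le2J$. By regularity, $\|\Delta_l\|\le\|X_{A_l}x_j\|\le8$. So $T(i,j)$ is within $\gamma^2J/4$ of its conditional mean, except with probability $2e^{-cJ}$.

For large $K$, a union bound over at most $n^2$ pairs gives $T(i,i)>\gamma^2J/2>T(i,j)$ throughout. Thus all rows of $\mathcal R_s$ are labeled correctly.

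\subsection{Step 3: the remaining rows}

We may now define $\hat b_l$ using the true labels. Condition on $B^\sharp$ as in Appendix~\ref{app:oracle}, so that $v_l:=\|b_l^\sharp\|/\sqrt p=1+O(\sqrt{\log n/p})$. The vectors $U_{al}x_a$ are i.i.d.\ in $a$, with mean $c_1(v_l)b_l^\sharp/(pv_l)$. Each coordinate of $\sqrt p\,U_{al}x_a$ has bounded sub-Gaussian norm. Spreading gives $n_l\ge pn^\epsilon$. Hence, with high probability, every column used in Step 3 satisfies
\[
\frac{\|\hat b_l-b_l^\sharp\|}{\sqrt p}\le C\sqrt{\frac{\log n}p}+C\sqrt{\frac{p\log n}{n_l}}\le Cn^{-\epsilon/2}\sqrt{\log n}.
\]
For $j\notin\mathcal R_s$, the vector $x_j$ is independent of $(\hat B,B^\sharp)$. So with high probability $|x_j^T(\hat b_l-b_l^\sharp)|\le Cn^{-\epsilon/2}\log n$ for all these $j$ and $l$.

With high probability all $|\lambda_{jl}|$ are at most $C\sqrt{\log n}$. By A0, $|\psi'|\le n^{o(1)}$ within distance one of this range. Since $\E[e^{\pm y}\mid\lambda]=e^{\psi(\lambda\pm1)-\psi(\lambda)}$, Markov's inequality then gives $\max|Y[i,l]|\le n^{o(1)}$ with high probability.

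Consequently, replacing $B^\sharp$ by $\hat B$ changes the score of any remaining row and unused label by at most $k_*n^{-\epsilon/2+o(1)}\le1/4$. For a permutation $\Pi$ that fixes $\mathcal R_s$ pointwise, the difference between its score and the true score changes by at most $d(\Pi,\Pi^\sharp)/2$. By Theorem~\ref{thm:oracle}(i), the truth remains the unique maximizer. \qed

\section{Proof of the Lower Bound: Theorem~\ref{thm:low}}

\subsection{Information in a small linked sample}

\begin{lemma}\label{lem:chi}
Let $\Theta$ be a fixed $s\times k$ matrix with $\|\Theta\|_F^2\le1/2$, and put $R=(I-\Theta^T\Theta)^{1/2}$ and $d=p-s$. Let $X_1$ and $X_2$ be standard Gaussian matrices of sizes $N\times s$ and $N\times d$. Let $V$ be a uniform $d\times k$ matrix with orthonormal columns. These three matrices are independent. Put $\Xi=X_1\Theta+X_2VR$. If $s+k+2N\le p/2$, then the $\chi^2$-divergence of the law of $((X_1,X_2),\Xi)$ from the product of its marginals satisfies
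\[
1+\chi^2\le\exp\{2N\|\Theta\|_F^2+4kN^2/p\}.
\]
\end{lemma}

\begin{proof}
Both $\Xi$ and $\Xi'=X_2V$ are standard Gaussian. Write $\phi$ for their density and $q(\Xi'\mid X_2)$ for the conditional density of $\Xi'$. The quantity $1+\chi^2$ is the mean of the likelihood ratio under the joint law:
\[
1+\chi^2=(\det R)^{-N}\,\E\frac{q(\Xi'\mid X_2)}{\phi(X_1\Theta+\Xi'R)} .
\]
For $x\sim N(0,I_s)$, a Gaussian integral gives $\E e^{\|\Theta^Tx+R\xi\|^2/2}=e^{\|\xi\|^2/2}/\det R$. Integrating out $X_1$ row by row,
\begin{equation}\label{eq:seed}
1+\chi^2=\det(I-\Theta^T\Theta)^{-N}\,\E\frac{q(\Xi'\mid X_2)}{\phi(\Xi')} .
\end{equation}
The first factor is at most $e^{2N\|\Theta\|_F^2}$.

The density $q$ depends on $X_2$ only through $X_2X_2^T=\Xi'\Xi'^T+\Sigma$. Here $\Sigma$ is Wishart with $d-k$ degrees of freedom and is independent of $\Xi'$. By Bayes' rule, $q/\phi$ is a ratio of two Wishart densities. With $\nu=d-N-1$ and the multivariate gamma function $\Gamma_N$,
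\[
\frac q\phi=2^{Nk/2}\frac{\Gamma_N(d/2)}{\Gamma_N((d-k)/2)}\,\frac{(\det\Sigma)^{(\nu-k)/2}}{\det(\Sigma+\Xi'\Xi'^T)^{\nu/2}}\,e^{\|\Xi'\|_F^2/2}.
\]
On taking the expectation, the last factor cancels the Gaussian weight of $\Xi'$. The substitution $\Xi'=\Sigma^{1/2}M$ then cancels all powers of $\det\Sigma$. The normalization of the matrix $t$ density \citep[Chapter 4]{GN} reads
\[
\int_{\mathbb R^{N\times k}}\det(I+MM^T)^{-\nu/2}\,dM=\pi^{Nk/2}\frac{\Gamma_N((\nu-k)/2)}{\Gamma_N(\nu/2)}\qquad(\nu-k>N-1).
\]
Therefore
\[
\E\frac q\phi=\frac{\Gamma_N(d/2)\,\Gamma_N((\nu-k)/2)}{\Gamma_N((d-k)/2)\,\Gamma_N(\nu/2)} .
\]
Its logarithm is a sum of $N$ mixed second differences of $\log\Gamma$, with steps $k/2$ and $(N+1)/2$. All arguments are at least $(d-k-2N)/2\ge p/4$, where $(\log\Gamma)''\le8/p$. So the logarithm is at most $2kN(N+1)/p\le4kN^2/p$. Combine this with \eqref{eq:seed}.
\end{proof}

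\subsection{Conditioning}

Write $B^\sharp=QB_0$, where $Q$ is a Haar orthogonal matrix and $B_0$ is an independent standard Gaussian matrix. Let $\mathcal F$ be generated by $B_0$ and by $x_a$, $Q^Tx_a$ and $Y[a,:]$ for $a\in H$. These variables have the same law under $\mathbb P_0$ and $\mathbb P_1$.

Let the columns of $P_H$ be an orthonormal basis of the span of $(x_a)_{a\in H}$. For $T\subset[n]\setminus H$ with $|T|\le D$, let $B_T$ consist of the at most $w$ columns of $B^\sharp$ observed in $T$. Let $V_T$ be an orthonormal basis for the corresponding columns of $B_0$. Then $\Theta_T=P_H^TQV_T$ is $\mathcal F$-measurable. Define
\[
\Omega=\{\|\Theta_T\|_F^2\le36\theta\ \text{ for all such }T\}.
\]
We have $\|\Theta_T\|_F\le\|P_H^TB_T\|_F/\sigma_{\min}(B_T)$. The squared numerator is chi-squared with at most $|H|w$ degrees of freedom. It exceeds $2|H|w+9D\log n$ with probability at most $n^{-3D}$. By (T1), the denominator is below $\sqrt p/2$ with probability at most $e^{-cp}$. There are at most $n^{2D}$ sets $T$, and $D\log n\le\theta p$. So $\Omega$ holds with high probability. From now on, condition on a value of $\mathcal F$ in $\Omega$.

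\subsection{Orthogonal expansion}

For $i\notin H$, let $y_i$ be the observed part of row $i$, and let $f_i(y\mid x,Q)$ be its density given its own covariate vector $x$. By rotation invariance, the marginal density $f_i(y)$ does not depend on $Q$. So under $\mathbb P_0$, all $x_j$ and $y_i$ with indices outside $H$ are independent. Put $\ell_i(x,y)=f_i(y\mid x,Q)/f_i(y)$ and
\[
g_T\big((x_i,y_i)_{i\in T}\big)=\E_Q\prod_{i\in T}(\ell_i(x_i,y_i)-1),\qquad a_T=\E_0[g_T^2],
\]
where $\E_Q$ averages over the law of $Q$ given $\mathcal F$. Under $\mathbb P_0$, the function $g_T$ has mean zero in each $x_i$ and in each $y_i$ separately.

\emph{Bound on $a_T$.} Let $t=|T|\ge1$ and $r=\lfloor\theta^{-1/2}\rfloor$. Consider an auxiliary sample of $N=rt$ correctly linked rows that share $Q$, with $r$ rows having the pattern $O_i$ for each $i\in T$. Its likelihood ratio against independent covariates and responses is $\E_Q\prod(1+(\ell-1))$. Expanding the product gives orthogonal terms. Among them, $r^t$ are copies of $g_T$, so $r^ta_T\le1+\chi^2$.

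The auxiliary responses are generated from the vectors $\sqrt p\,(QV_T)^Tx$ by a kernel that does not involve $Q$. The conditional law of $Q$ is invariant under left multiplication by orthogonal maps that fix $P_H$. So, in a basis that starts with $P_H$, the matrix $QV_T$ has blocks $\Theta_T$ and $VR$ as in Lemma~\ref{lem:chi}. Also $|H|+w+2rD=o(p)$. The lemma and the data processing inequality give
\begin{equation}\label{eq:aT}
a_T\le r^{-t}\exp\{72\,rt\theta+4r^2t^2w/p\}\le(C\sqrt\theta)^t,
\end{equation}
because $tw/p\le\theta$ and $r^2\theta\le1$. If $T$ observes no column, then $a_T=0$ and \eqref{eq:aT} is trivial.

\emph{Averaging over labels.} Let $n'=n-|H|$. Let $\bar g_T$ be the average of $g_T((x_{\sigma(i)},y_i)_{i\in T})$ over all injections $\sigma:T\to[n]\setminus H$. The likelihood ratio of $(X,(y_i)_{i\in T})$ is $1+\sum_{\emptyset\ne T'\subset T}\bar g_{T'}$. If $T'\not\subset T$, then $\bar g_{T'}$ is orthogonal to $F_T$. Hence
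\[
\E_1F-\E_0F=\E_0\Big[(F-\E_0F)\sum_{1\le|T|\le D}\bar g_T\Big].
\]
The functions $\bar g_T$ are mutually orthogonal. Within $\bar g_T$, injections with different images give orthogonal terms. Each image contributes a function of norm at most $\sqrt{a_T}/\binom{n'}t$, so $\E_0[\bar g_T^2]\le a_T/\binom{n'}t$. By \eqref{eq:aT},
\[
\sum_{1\le|T|\le D}\E_0[\bar g_T^2]\le\sum_{t\ge1}(C\sqrt\theta)^t\le C\sqrt\theta .
\]
The Cauchy--Schwarz inequality proves the theorem conditionally on $\mathcal F$. Finally, average over $\mathcal F$ given $\Omega$, using Jensen's inequality and $\E_0[\Var_0(F\mid\mathcal F)\mid\Omega]\le\Var_0(F\mid\Omega)$. \qed

\section{Proof of Corollary~\ref{cor} and the Three Examples}

Suppose a set of $N$ cells has at most $r$ cells in any row and at most $r'$ in any column. Giving each cell the weight $\min\{1,p/r,p/r'\}$ yields a fractional flow with all row and column totals at most $p$. By integrality of maximum flows, there is a subset with at most $p$ cells in any row or column and with size at least
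\begin{equation}\label{eq:flow}
N\min\{1,\,p/r,\,p/r'\}.
\end{equation}

\medskip\noindent\textbf{Corollary~\ref{cor}.}
Row $i$ shares a full $(i-1)\times k_i$ block with its predecessors. By \eqref{eq:flow}, a row $i\le i_0$ is anchored in $[i-1]$ whenever $i-1\ge K\log n$ and $ik_i\ge3Kp\log n$. The second inequality is automatic for $p<i\le i_0$. If $[i_0]\subset\mathcal R_s$, then $E$ spreads at level $s$, because the pattern is nested.

(a) The rows $i\le\log^2n$ have $k_i\ge pn^{\epsilon/2}$, so any $s=\lceil4K/\epsilon\rceil$ of them form a core. The later rows up to $i_0$ are anchored one after another. Apply Theorem~\ref{thm:main}.

(b) Let $s=\max\{h(3K\log n)+1,\lceil K\log n\rceil\}$. Since $k_{i_0}\ge100K\log n$, we have $h(3K\log n)\le0.03p$, and so $s\le p/16$ for large $n$. Moreover $sk_s>3Kp\log n$ and $n^{-K/s}\ge1/e$. Thus $[s]$ is a core, and the later rows up to $i_0$ are anchored as before.

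(c) Apply Theorem~\ref{thm:low} with $H=[D]$ and $w=k_D$. Then $\theta=2Dk_D/p\le2/\log n$.

\medskip\noindent\textbf{Example~\ref{ex1}.}
Any two rows share at least $\kappa\log n$ columns, so $S(E)\le n^2\beta_2^{\kappa\log n}$. The last $\lceil n/\log n\rceil$ rows have length $(\kappa+o(1))\log n$, so $S(E)\ge n^{2-\kappa\log(1/\beta_2)-o(1)}$. This locates the threshold.

Choose $\epsilon<\min(a,1-a)$. Then A2 holds and $k_{i_0}/\log n\to\infty$. We also have $ik_i\asymp n^{1/\alpha}i^{1-1/\alpha}\log n$. If $a<1/\alpha$, take $\epsilon<1/\alpha-a$ as well, so that $h(n^\epsilon)=0$. If $a>1/\alpha$, then both $h(1/\log n)$ and $h(3K\log n)$ equal $n^{\zeta+o(1)}$. Apply Corollary~\ref{cor}.

\medskip\noindent\textbf{Example~\ref{ex2}.}
Bound each term of $S(E)$ by $\beta_1^{|O_i\cup O_j|}$, and use $q_i\ge q_n$ and $mq_n\ge\kappa\log n$. This gives
\[
\E S(E)\le n^{2-(2-q_n)\kappa(1-\beta_1)}+n^{1-\kappa(1-\beta_1)},
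\]
which vanishes if $\kappa(1-\beta_1)>1$. On the other side, $\sum_i\beta_1^{k_i}$ is a sum of independent variables in $[0,1]$. Its last $\lceil n/\log n\rceil$ terms give it mean at least $n^{1-\kappa(1-\beta_1)-o(1)}$. If $\kappa(1-\beta_1)<1$, then Chebyshev's inequality and \eqref{eq:diag} show that $S(E)\ge n^\delta$ with high probability, for some $\delta>0$.

To verify spreading, choose $\epsilon<\min(a,1/\alpha-a)$, and put $s=\lceil4K/\epsilon\rceil$ and $i_1=\lfloor n/\log^\alpha n\rfloor$. By Chernoff bounds, the following three statements hold with high probability.

First, any $s$ of the first $\log^2n$ rows share at least $\frac12m(\log n)^{-2s/\alpha}\ge pn^{\epsilon/2}$ columns. They therefore form a core.

Second, every row $i$ with $\log^2n<i\le i_1$ is anchored in its predecessors. Indeed, $mq_i\ge\kappa\log^2n$, so $k_i\asymp mq_i$. Consider the cells $(i',l)$ with $i/2\le i'<i$ and $l\in O_{i'}\cap O_i$. Their number is at least $c\,imq_i^2$, which is at least $cm$ because $\alpha\ge2$. Each row contains at most $C(mq_i^2+\log n)$ of them, and each column at most $C(iq_i+\log n)$. So \eqref{eq:flow} is at least
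\[
c\min\{m,\ pi,\ pmq_i,\ pm/\log n\}\ge Kp\log n .
\]

Third, every column is observed in at least $\frac12i_1^{1-1/\alpha}\ge n^{1/\alpha-o(1)}\ge pn^\epsilon$ of the first $i_1$ rows.

Hence $E$ spreads at the constant level $s$, and Theorem~\ref{thm:main} applies. Under the average rate, all rows have length $O(\log n)$ with high probability. Theorem~\ref{thm:low} then applies with $w=CD\log n$.

\medskip\noindent\textbf{Example~\ref{ex3}.}
For $i\le i_0$, observe the first $\lceil100K(i_0/i)\log n\rceil$ new columns in row $i$. This adds $O(pn^\epsilon\log^2n)$ cells. The pattern is nested, with $k_{i_0}\ge100K\log n$, $h(n^\epsilon)=0$ and $S(E)\le n^2\beta_2^{\kappa\log n}\to0$. So Corollary~\ref{cor}(a) applies.

If at most $pn^{-\epsilon}$ cells are added anywhere, Theorem~\ref{thm:low} applies with $w=C\log n+pn^{-\epsilon}$ and $D=\lfloor n^{\epsilon/2}\rfloor$, since then $\theta=O(n^{-\epsilon/2}\log n)$. \qed

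\end{document}
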